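# The Exact Price of Nested Gains in Distributed Integral Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** An order-adaptive distributed integral controller adds integrators one at a time without retuning, so every prefix of a single gain sequence must stabilize the network. We determine how much speed this costs for single-integrator agents on a fixed directed or undirected network. Let $\alpha_q$ be the convergence rate at order $q$, let $\kappa_1$ be the first integral gain, and let $\lambda_1$ be the smallest real eigenvalue of the grounded Laplacian. We prove that all such gains satisfy
$$\sum_{q\ge2}Q^q\alpha_q\le C\sqrt{\kappa_1\lambda_1},$$
where $Q\approx1.3765$ is defined through the partial theta function. Conversely, every rate profile that satisfies this inequality with a smaller absolute constant can be guaranteed, using only a lower bound on $\lambda_1$. The proof rests on a hidden convexity: for one real network mode, the admissible gains form a convex set when described by logarithms of crossover frequencies. As a by-product, we obtain the sharp growth constant for power series with positive coefficients whose Taylor sections are eventually Hurwitz.

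## I. Introduction

How fast can a controller be if it may add integrators but may never revise a gain? By the internal model principle [2], each integrator raises by one the degree of the polynomial targets that can be tracked. This underlies distributed PI and $PI^n$ control [3], [4]. Chen [1] recently proposed to select the number of integrators online. His order-adaptive distributed integral controller (OADIC) uses the first $q$ terms of one gain sequence at order $q$. This nesting keeps the input continuous when the order changes. It also forces one sequence to solve all the fixed-order stabilization problems at once.

Existing designs meet this requirement through sufficient coefficient conditions. The design in [1] uses the real-root criterion of Hutchinson and Kurtz [5], [6], under which the ratio of consecutive gains shrinks by a factor of at least $4$ per order. The stability criterion of Lipatov and Sokolov [7], see also [8], permits the factor $1.466$. Neither criterion says what the best nested gains can achieve.

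The same question arises for power series, because the characteristic polynomials of successive orders are the reversed Taylor sections of one series. Following work of Pólya and Weisner [9], Ganelius [10] showed that a series whose sections omit a sector is entire, with $\log\max_{|z|=R}|f(z)|=O(\log^2R)$. For real-rooted sections, Kostov and Shapiro [11] found the sharp coefficient inequalities. Their limiting constant $3.2336\ldots$ had appeared for the partial theta function in [12]. Applied to the even and odd parts of a series with Hurwitz sections, their result forces an average shrinking factor of at least $3.2336^{1/4}\approx1.341$. Katkova and Vishnyakova [13] studied the stability thresholds for the sections of the particular family $\sum z^k/a^{k^2}$.

These results leave the optimal factor between $1.341$ and $1.466$, and they do not relate it to convergence rates. To close this gap, we describe the gains by the lowest crossover frequency of each order. In these coordinates, every stability constraint is given by a power series with nonnegative coefficients. An averaging argument then shows that no irregular sequence can outperform geometrically spaced frequencies. The resulting constant comes from the family in [13], and we claim no novelty for the number itself. What is new is its optimality over all sequences. Our use of a monotone iteration on nonnegative power series follows Sokal's treatment of the leading root of the partial theta function [14].

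The main contributions are as follows.

1. For one real mode, we parametrize all nested stabilizing gains by a convex set (Theorem 1).
2. We prove that the optimal shrinking factor is $Q\approx1.3765$ (Theorem 2). This gives the sharp constant in Ganelius's estimate for positive coefficients and Hurwitz sections (Corollary 1).
3. For networks of single integrators, we characterize the attainable profiles of fixed-order convergence rates up to an absolute factor (Theorem 3). For a given first integral gain, the best rate at maximum order $N$ is of exact order $Q^{-N}$. The gains in [1] give $O(N4^{-N})$, whereas retuning achieves at least a constant times $1/N$.

Section II collects preliminaries, and Section III states the problem. Section IV proves convexity, Section V identifies the critical ratio, and Section VI determines the attainable rates. Section VII gives an example, and Section VIII concludes.

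## II. Preliminaries

### A. Notation

A polynomial $p$ is *Hurwitz* if all its zeros have negative real part. We write $\alpha(p)\triangleq-\max\{\operatorname{Re}s:p(s)=0\}$. For power series, $F\preceq G$ denotes coefficientwise inequality. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences, and $x\asymp y$ means $cy\le x\le Cy$.

The partial theta function is
$$\Theta(\tau,x)\triangleq\sum_{j\ge0}(-1)^j\tau^{j(j-1)/2}x^j .$$
It satisfies $\Theta(\tau,x)=1-x\Theta(\tau,\tau x)$.

### B. Auxiliary lemmas

**Lemma 1** (Hermite–Biehler [15]). *Let $p$ be Hurwitz of degree $q$ with positive coefficients, and write $p(i\omega)=E(\omega^2)+i\omega O(\omega^2)$. The continuous argument $\phi(\omega)$ of $p(i\omega)$ increases strictly from $0$ toward $q\pi/2$ on $[0,\infty)$. All zeros of $E$ and $O$ are positive and simple. The $k$th smallest zero of $E$ is the value of $\omega^2$ at which $\phi=(2k-1)\pi/2$. The $k$th smallest zero of $O$ is the value at which $\phi=k\pi$.*

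**Lemma 2** ([11], [12]). *For $0<\tau\le0.3$, the function $\Theta(\tau,\cdot)$ is entire of order zero and has only positive zeros.*

We denote the smallest of these zeros by $\xi(\tau)$.

**Lemma 3.** *In the setting of Lemma 1, for all $\omega,\omega'\ge0$,*
$$|\phi'(\omega)-\phi'(\omega')|\le|\phi(\omega)-\phi(\omega')|/\alpha(p).$$

*Proof.* A zero $-b+iw$ of $p$ contributes $f(\omega)=b/(b^2+(\omega-w)^2)$ to $\phi'$, and $|f'|\le f/b$. Hence $|\phi''|\le\phi'/\alpha(p)$, and integration gives the claim. ∎

## III. Problem Formulation

Consider $n$ agents $\dot x_i=u_i$ that track a target $x_0$ with consistent offsets, as in [1]. Let $e$ be the tracking error. Let $H=L+A_0$, where $L$ is the graph Laplacian and the nonnegative diagonal matrix $A_0$ records access to the target. The controller of order $q$ is
$$u=-\sum_{l=0}^{q-1}\kappa_l\sigma_l,\qquad \sigma_0=He,\qquad \dot\sigma_l=\sigma_{l-1}\quad(l\ge1),$$
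with $\kappa_l>0$. We allow more general graphs than [1].

**Assumption 1.** The graph is fixed, possibly directed, and has nonnegative weights. Every agent is reachable from the target.

Then $H$ is a nonsingular M-matrix. It has a real eigenvalue $\lambda_1>0$, and every eigenvalue satisfies $\operatorname{Re}\lambda_i\ge\lambda_1$ [16]. The closed-loop characteristic polynomial at order $q$ is $\prod_i p_{q,\lambda_i}$, where
$$p_{q,\lambda}(s)\triangleq s^q+\lambda\sum_{l=0}^{q-1}\kappa_ls^{q-1-l}.$$
The convergence rate at that order is $\alpha_q\triangleq\min_i\alpha(p_{q,\lambda_i})$.

Let $N\in\{2,3,\ldots\}\cup\{\infty\}$ be the maximum order. We call the gains *admissible* if $\alpha_q>0$ for every order $1\le q\le N$. Replacing $\kappa_l$ by $\nu^{l+1}\kappa_l$ multiplies all rates by $\nu$, so a time scale must be fixed. We fix $\sqrt{\kappa_1\lambda_1}$, the natural frequency of the PI loop in the mode $\lambda_1$.

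**Problem 1.** Given $\kappa_1$ and $\lambda_1$, determine which rate profiles $(\alpha_q)_{2\le q\le N}$ admissible gains can guarantee.

## IV. Convexity

We first study one real mode. For positive numbers $a_0,a_1,\ldots$, put
$$P_q(s)\triangleq\sum_{k=0}^qa_ks^{q-k}.$$
The choice $a_0=1$, $a_k=\lambda\kappa_{k-1}$ gives $P_q=p_{q,\lambda}$.

**Definition 1.** A positive sequence $(a_0,\ldots,a_N)$ is *nested stable* if $P_1,\ldots,P_N$ are all Hurwitz.

**Example 1.** The Routh test shows that $(40,40,40,20,5,2)$ is nested stable. It also shows that $40s^4+40s^3+20s^2+5s+2$ has zeros in the open right half-plane. Nested stability is therefore lost when $a_0$ is made small. In particular, stability of all orders at one eigenvalue does not imply stability at larger eigenvalues.

The nested stable set is also not convex in the variables $\log a_k$. Indeed, lowering $a_0$ preserves the Hutchinson–Kurtz inequalities $a_k^2>4a_{k-1}a_{k+1}$, so the set contains a ray in that direction. An open convex set would contain the parallel ray from each of its points.

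To obtain better coordinates, define $E_q(x)\triangleq\sum_{0\le j\le q/2}(-1)^ja_{q-2j}x^j$. Then
$$E_q(x)=a_q-xE_{q-2}(x),\qquad P_q(i\omega)=E_q(\omega^2)+i\omega E_{q-1}(\omega^2).\tag{1}$$
For a nested stable sequence, let $x_{q,1}<x_{q,2}<\cdots$ be the zeros of $E_q$. Lemma 1 gives
$$x_{q,k}<x_{q-1,k}<x_{q,k+1}\tag{2}$$
whenever these zeros exist. Define
$$y_q\triangleq x_{q,1}\quad(q\ge2),\qquad r_q\triangleq y_q/y_{q-1}\in(0,1)\quad(q\ge3),$$
and set $y_0=y_1=\infty$. Thus $\sqrt{y_q}$ is the first frequency at which the phase of $P_q$ reaches $\pi/2$, and $y_2=a_2/a_0$. The function
$$F_q(x)\triangleq\frac{a_q}{E_q(x)}=\prod_k\Big(1-\frac{x}{x_{q,k}}\Big)^{-1}\tag{3}$$
satisfies $F_q\succeq(1-x/y_q)^{-1}$, with $F_0=F_1=1$.

For a series $G(u)=1+\sum_{k\ge1}g_ku^k$, define
$$K[G](u,v)\triangleq\sum_{j,k\ge1}g_{j+k}u^jv^k,\qquad 
\mathcal T_\tau G(u)\triangleq\frac{G(\tau u)}{(1-u)\big(1-K[G](\tau u,\tau)\big)}.$$
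Comparing coefficients gives
$$1-K[G](u,v)=\frac{uG(v)-vG(u)}{u-v},\qquad\text{hence}\qquad
\frac1{\mathcal T_\tau G(u)}=1-\frac{uG(\tau)}{G(\tau u)}.\tag{4}$$
Expand both denominators of $\mathcal T_\tau G$ as geometric series. Each coefficient of $\mathcal T_\tau G$ is then a sum of products of $\tau$ and the $g_k$. On nonnegative series, $\mathcal T_\tau$ therefore preserves $\preceq$, and $\mathcal T_\tau G\succeq(1-u)^{-1}$.

Now regard $r_3,r_4,\ldots$ as indeterminates. Set $G_2=G_3=(1-u)^{-1}$, $\Phi_2=\Phi_3=0$, and $\Gamma_2=\Gamma_3=1$. For $q\ge4$, set
$$G_q\triangleq\mathcal T_{r_{q-1}r_q}G_{q-2},\qquad
\Phi_q\triangleq K[G_{q-2}](r_{q-1},r_{q-1}r_q),\qquad
\Gamma_q\triangleq G_{q-2}(r_{q-1}r_q).\tag{5}$$
These are formal power series with nonnegative integer coefficients. We may evaluate them at nonnegative arguments, with values in $[0,\infty]$, and evaluation commutes with (5). For example, on $(0,1)^2$ the inequality $\Phi_4<1$ is equivalent to $r_3(1+r_4)<1$.

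**Lemma 4.** *Let $(a_0,\ldots,a_q)$ be nested stable, with $q\ge2$.*

*(i) For $0\le x<y_{q-2}$,*
$$\frac{E_q(x)}{a_q}=\Big(1-\frac x{y_q}\Big)\frac{1-K[F_{q-2}](x,y_q)}{F_{q-2}(x)}.\tag{6}$$

*(ii) $G_q(u)=F_q(y_qu)$ and $a_q=a_{q-2}y_q/\Gamma_q\le a_{q-2}y_q$.*

*(iii) If $q\ge4$, then $\Phi_q=K[F_{q-2}](y_{q-1},y_q)<1$, $x_{q,2}\le y_{q-1}/\Phi_q$, and $y_q<y_{q-2}/2$.*

*Proof.* Since $a_q=y_qE_{q-2}(y_q)$, equation (1) gives
$$\frac{E_q(x)}{a_q}=1-\frac{xF_{q-2}(y_q)}{y_qF_{q-2}(x)}.$$
The first identity in (4) yields (i). The second shows that the functions $F_q(y_qu)$ obey the recursion for $G_q$. Induction then gives (ii), with $\Gamma_q=F_{q-2}(y_q)$, as well as the formula for $\Phi_q$.

For $q\ge4$, we have $E_q(y_{q-1})<0$ by (2), so (6) gives $\Phi_q<1$. Since $E_q(y_{q-2})=a_q>0$, the zero $x_{q,2}$ lies in $(y_{q-1},y_{q-2})$. Hence $K[F_{q-2}](x_{q,2},y_q)=1$. Because $K[F_{q-2}](x,y_q)/x$ is nondecreasing in $x$, we obtain $\Phi_q/y_{q-1}\le1/x_{q,2}$.

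Finally, put $u=y_{q-1}/y_{q-2}$ and $v=y_q/y_{q-2}$. By (3), $\frac u{1-u}\frac v{1-v}\le\Phi_q<1$. Thus $2v<u+v<1$. ∎

The next lemma shows that stability cannot be lost at the higher crossover frequencies.

**Lemma 5.** *Let $m\ge4$, let $(a_0,\ldots,a_{m-1})$ be nested stable, and let $0<a_m\le y_{m-1}a_{m-2}$. If $2\le k\le m-2$, $\omega>0$, and $y_k\le\omega^2<y_{k-1}$, then*
$$|P_m(i\omega)|\ge\tfrac12a_{k+2}\,\omega^{m-k-2}.$$

*Proof.* Put $x=\omega^2$. By (2), $E_k(x)\le0$. Let $m'=k+2j$ be whichever of $m-1$ and $m$ has the parity of $k$, so that $j\ge1$. Iterating (1) gives
$$(-1)^{j-1}E_{m'}(x)=-x^jE_k(x)+\sum_{l=1}^j(-1)^{l-1}a_{k+2l}x^{j-l}.$$
For $2\le l\le j$, Lemma 4 and the hypothesis on $a_m$ give
$$a_{k+2l}/a_{k+2l-2}\le y_{k+2l-1}<y_{k+2}<x/2.$$
The alternating sum is therefore at least $\frac12a_{k+2}x^{j-1}$. By (1), $|P_m(i\omega)|\ge\omega^{m-m'}|E_{m'}(x)|$, and the claim follows. ∎

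**Theorem 1.** *Let $3\le N<\infty$. The map $a\mapsto(a_0,a_1,y_2,r_3,\ldots,r_N)$ is a bijection from the nested stable sequences onto $(0,\infty)^3\times\mathcal R_N$, where*
$$\mathcal R_N\triangleq\{r\in(0,1)^{N-2}:\Phi_q(r)<1\text{ for }4\le q\le N\}.$$
*Its inverse is given by $a_q=y_qE_{q-2}(y_q)$. In the logarithms of the new coordinates, the nested stable set is convex and every $\log a_q$ is concave.*

*Proof.* Lemma 4 shows that the map is injective and takes values in the stated set. We prove surjectivity by induction. The choices $a_2=a_0y_2$ and $a_3=a_1y_3$ are nested stable because $y_3<y_2$ means $a_0a_3<a_1a_2$.

Let $q\ge4$, and suppose that $a_0,\ldots,a_{q-1}$ have been constructed. Put $y_q=r_qy_{q-1}$, $h(x)=xE_{q-2}(x)$, and $a_q=h(y_q)>0$. The derivation of (6) remains valid. Moreover, $K[F_{q-2}](x,y_q)\le\Phi_q<1$ on $[0,y_{q-1}]$. Hence $y_q$ is the smallest positive zero of $E_q$, and $E_q(y_{q-1})<0$. The latter gives
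$$a_q<h(y_{q-1})<y_{q-1}a_{q-2}.$$

Consider $sP_{q-1}(s)+b$ for $0<b\le a_q$. This polynomial is Hurwitz for small $b$, because the simple zero at the origin moves to the left. Suppose that it has an imaginary zero $i\omega$ for some $b$. Then $\omega\ne0$, $E_{q-1}(\omega^2)=0$, and $h(\omega^2)=b<h(y_{q-1})$. Thus $\omega^2$ is a zero of $E_{q-1}$ other than $y_{q-1}$, and (2) gives $\omega^2>y_{q-2}$. This contradicts Lemma 5. By continuity of the zeros, $P_q$ is Hurwitz.

In the variables $\log r_k$, both $\Phi_q$ and $\Gamma_q$ are nonnegative sums of exponentials of linear functions. They are log-convex by Hölder's inequality. This proves convexity of the set. Concavity of $\log a_q$ follows from Lemma 4(ii). ∎

**Remark 1.** For one mode and given $a_0,a_1,a_2$, maximizing any gain subject to nested stability is thus a convex program. The convex coordinates depend on the eigenvalue, so the network problem needs a further argument, given in Section VI.

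## V. The Critical Ratio

The constraints at different orders are shifted truncations of one series. For a finite tuple $\mathbf m=(m_1,\ldots,m_\ell)$ of positive integers, write $\ell(\mathbf m)=\ell$ and $|\mathbf m|=\sum_jm_j\ge\ell$. The empty tuple is allowed.

**Lemma 6.** *There are nonnegative integers $c_{\mathbf m},d_{\mathbf m}$, with $c_\emptyset=0$ and $d_\emptyset=1$, such that for all $q\ge2$,*
$$\Phi_q=\sum_{\ell(\mathbf m)\le q-2}c_{\mathbf m}\prod_jr_{q+1-j}^{m_j},\qquad
\Gamma_q=\sum_{\ell(\mathbf m)\le q-2}d_{\mathbf m}\prod_jr_{q+1-j}^{m_j}.$$

*Proof.* Set $r_k=0$ for some $3\le k\le q$. Then $G_k=G_{k+1}=(1-u)^{-1}$, so the recursion (5) restarts. Hence $\Phi_q$ becomes $\Phi_{q-k+2}(r_{k+1},\ldots,r_q)$. For $k\in\{q-1,q\}$, both expressions are zero.

A monomial of $\Phi_q$ that omits $r_k$ therefore omits all earlier variables, and it has the same coefficient in the shifted series. Taking the largest omitted index proves the first formula. The same argument applies to $\Gamma_q$. ∎

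Define $\varphi(r)\triangleq\sum c_{\mathbf m}r^{|\mathbf m|}$ and $\gamma(r)\triangleq\sum d_{\mathbf m}r^{|\mathbf m|}$.

**Lemma 7.** *Both series converge for $0<r\le0.54$. The equation*
$$\Theta\big(r^2,\xi(r^2)/r\big)=0\tag{7}$$
*has exactly one solution $r_*$ in this range. It satisfies $\varphi(r_*)=1$ and $0.527<r_*<0.528$.*

*Proof.* Set every $r_q$ equal to $r$, and put $\tau=r^2$ and $\xi=\xi(\tau)$. Define $D(u)=\Theta(\tau,\xi u)$ and $\bar G=1/D$. By Lemma 2 and Hadamard factorization, $\bar G\succeq(1-u)^{-1}$, and $\bar G$ has radius of convergence one. Moreover,
$$D(u)=1-\xi uD(\tau u).\tag{8}$$
At $u=1$, this gives $\bar G(\tau)=\xi$. By (4), $\mathcal T_\tau\bar G=\bar G$.

Monotonicity of $\mathcal T_\tau$ now shows that $G_q$ increases coefficientwise to a fixed point $G$ with $(1-u)^{-1}\preceq G\preceq\bar G$. Comparing coefficients in (4) gives $1/G(u)=\Theta(\tau,G(\tau)u)$. Since $G(u)\to\infty$ as $u\uparrow1$, the number $G(\tau)\le\xi$ is a zero of $\Theta(\tau,\cdot)$. Hence $G(\tau)=\xi$ and $G=\bar G$.

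Letting $q\to\infty$ in (5) yields $\gamma(r)=\xi$ and $\varphi(r)=K[\bar G](r,r^2)<\infty$. By (4) and (8),
$$\varphi(r)-1=\frac{r\,D(1/r)}{(1-r)D(r)}.$$
Since $D(r)>0$, the left side of (7) has the sign of $\varphi(r)-1$. The function $\varphi$ is strictly increasing, so (7) has at most one solution.

It remains to find a sign change. For the two values of $r$ below, $\partial_x\Theta(r^2,x)\le-1+2r^2x<0$ on $[0,1.72]$. Seven terms of the alternating series determine $\Theta$ to within $10^{-7}$ at the relevant points, and give the following enclosures.

| $r$ | $\xi(r^2)$ | $\Theta(r^2,\xi(r^2)/r)$ |
|---|---|---|
| $0.527$ | $(1.7050,\ 1.7052)$ | $(-0.0045,\ -0.0042)$ |
| $0.528$ | $(1.7135,\ 1.7137)$ | $(0.0012,\ 0.0015)$ |

This completes the proof. ∎

We define
$$Q\triangleq r_*^{-1/2}.$$
Lemma 7 gives $1.376<Q<1.378$, and interpolation gives $Q\approx1.3765$. We also define the *slack* at order $q$ by $\delta_q\triangleq1-\Phi_q\in(0,1]$. The next theorem shows that the crossover frequencies must decay at least like $Q^{-q}$, and that slack at any order lowers the bound at all later orders.

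**Theorem 2.** *There are absolute constants $c,C>0$ such that every nested stable sequence $(a_0,\ldots,a_M)$ with $M\ge2$ satisfies*
$$y_M\le C\,y_2\,Q^{-2M}\exp\Big(-c\sum_{q=3}^M\delta_q\Big).\tag{9}$$

*Proof.* The weights $\pi_{\mathbf m}=c_{\mathbf m}r_*^{|\mathbf m|}$ sum to one. Since $\varphi$ converges beyond $r_*$, the moments $W_k=\sum\pi_{\mathbf m}|\mathbf m|^k$ are finite.

Assume $M\ge3$. Put $v_k=\log(r_k/r_*)$ for $3\le k\le M$, and $v_k=0$ for all other integers $k$. Then $v_k<1$. Let $V=\sum_kv_k$. For a nonempty tuple $\mathbf m$ of length $\ell$, define
$$S_q(\mathbf m)=\sum_{j=1}^\ell m_jv_{q+1-j},\qquad I(\mathbf m)=\{q:\ell+2\le q\le M\}.$$
We have $\sum_{q\in\mathbb Z}S_q(\mathbf m)=|\mathbf m|V$ and $S_q(\mathbf m)\le|\mathbf m|$. At most $2\ell$ indices outside $I(\mathbf m)$ have $S_q(\mathbf m)\neq0$. Also, $I(\mathbf m)$ has at least $M-2-\ell$ elements. Using $z\le e^z-1$ on $I(\mathbf m)$, we obtain
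$$|\mathbf m|V\le\sum_{q\in I(\mathbf m)}e^{S_q(\mathbf m)}-(M-2)+3|\mathbf m|^2.$$
Multiply by $\pi_{\mathbf m}$ and sum over $\mathbf m$. By Lemma 6,
$$W_1V\le\sum_{q=3}^M\Phi_q-(M-2)+3W_2=3W_2-\sum_{q=3}^M\delta_q.$$
Since $y_M=y_2r_*^{M-2}e^V$, inequality (9) follows. ∎

The following construction shows that $Q$ cannot be increased in (9).

**Lemma 8.** *Let $\epsilon_q>0$ for $q\ge3$, with $\sum\epsilon_q\le1$. The coordinates $a_0=a_1=y_2=1$ and $r_q=r_*e^{-\epsilon_q}$ define an infinite nested stable sequence. With constants independent of $(\epsilon_q)$,*
$$\delta_q\ge\epsilon_q/2,\qquad F_q(y_{q+1})\le C,\qquad \sqrt{y_q}\asymp Q^{-q},\qquad \rho_q\triangleq a_q/a_{q-1}\asymp Q^{-q},$$
*whenever the quantities are defined and finite.*

*Proof.* Every monomial of $\Phi_q$ contains $r_q$, so $\Phi_q\le e^{-\epsilon_q}\varphi(r_*)=e^{-\epsilon_q}$. Theorem 1 gives nested stability, and the first estimate follows.

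For $q\ge2$, we have $F_q(y_{q+1})=G_q(r_{q+1})\le\bar G(r_*)$, where $\bar G$ is the function in the proof of Lemma 7 for $r=r_*$. This proves the second estimate. The third follows from $\sum\epsilon_q\le1$.

For the last estimate, put $\gamma_*=\gamma(r_*)$, so that $1\le\Gamma_q\le\gamma_*$. Lemma 6 and the inequality $1-e^{-z}\le z$ give
$$\sum_{q\ge2}(\gamma_*-\Gamma_q)\le\sum_{\mathbf m}d_{\mathbf m}r_*^{|\mathbf m|}\big(\ell(\mathbf m)+|\mathbf m|\big)\le C.$$
Hence the product of $\Gamma_q/\gamma_*$ over any set of indices lies in $[c,1]$. Lemma 4(ii) gives $\rho_q\rho_{q-1}=y_q/\Gamma_q$, and therefore
$$\rho_q/\rho_{q-2}=r_q\Gamma_{q-1}/\Gamma_q\qquad(q\ge3).$$
Multiplying these identities and using $\rho_1=\rho_2=1$ yields $\rho_q\asymp r_*^{q/2}$. ∎

**Corollary 1.** *Let $f(z)=\sum a_kz^k$ have positive coefficients, and suppose that all its sufficiently long sections are Hurwitz. Then $f$ is entire, and*
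$$\limsup_{k\to\infty}a_k^{2/k^2}\le\frac1Q,\qquad
\limsup_{R\to\infty}\frac{\log f(R)}{\log^2R}\le\frac1{2\log Q}\approx1.565.$$
*Equality holds in both bounds for a series all of whose sections are Hurwitz.*

*Proof.* The $q$th section is $z^qP_q(1/z)$, so $P_q$ is Hurwitz for all $q\ge M$, for some $M\ge2$. Then $y_q$ and $F_q$ are defined for $q\ge M$. For $q\ge M+2$, the proof of Lemma 4 shows that the functions $F_q(y_qu)$ obey the recursion in (5), that $K[F_{q-2}](y_{q-1},y_q)<1$, and that $a_q\le y_qa_{q-2}$.

The two initial functions dominate $(1-u)^{-1}$. By monotonicity, the shifted sequence $(r_{M+1},r_{M+2},\ldots)$ satisfies all the constraints of Theorem 1. Theorem 2 then gives $y_q=O(Q^{-2q})$. Consequently,
$$\log a_k\le-\tfrac12k^2\log Q+O(k).$$
Summing the resulting Gaussian bound on $a_kR^k$ gives $\log f(R)\le\log^2R/(2\log Q)+O(\log R)$. For the sequences of Lemma 8, both estimates hold with equality up to the error terms. ∎

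## VI. Attainable Rates

To pass from frequencies to convergence rates, we first show that small slack forces a lightly damped pole.

**Lemma 9.** *If $(a_0,\ldots,a_q)$ is nested stable and $q\ge3$, then $\alpha(P_q)\le456\,\delta_q\sqrt{y_{q-1}}$.*

*Proof.* Write $\alpha=\alpha(P_q)$, and let $\phi$ be the phase of $P_q$.

Suppose first that $\delta_q\le1/4$, so that $q\ge4$. Put $\omega_2=\sqrt{y_{q-1}}$ and $\omega_3=\sqrt{x_{q,2}}$. Then $\phi(\omega_2)=\pi$ and $\phi(\omega_3)=3\pi/2$. Lemma 4(iii) gives
$$\omega_3\le(1-\delta_q)^{-1/2}\omega_2\le(1+\delta_q)\omega_2.$$
By the mean value theorem, $\phi'$ takes on $(0,\omega_3)$ both the value $\pi/\omega_2$ and a value at least $\pi/(2\delta_q\omega_2)$. Their difference is at least $\pi/(4\delta_q\omega_2)$. By Lemma 3, it is at most $3\pi/(2\alpha)$. Hence $\alpha\le6\delta_q\omega_2$.

Now suppose that $\delta_q>1/4$, and put $\omega_1=\sqrt{y_q}$. We claim that $\phi(128\omega_1)<57\pi/2$. For $q\le57$, this follows from Lemma 1. For $q\ge58$, inequality (2) and Lemma 4(iii) give $x_{q,29}>y_{q-28}>2^{14}y_q$, and the claim follows again from Lemma 1.

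Thus $\phi'$ takes on $(0,128\omega_1)$ both the value $\pi/(2\omega_1)$ and a value below $\pi/(4\omega_1)$. Lemma 3 gives $\pi/(4\omega_1)\le57\pi/(2\alpha)$. Hence $\alpha\le114\omega_1\le456\,\delta_q\sqrt{y_{q-1}}$. ∎

The next lemma gives the reverse estimate in a form that covers all network eigenvalues.

**Lemma 10.** *There are absolute constants $c_1\in(0,1]$ and $\Lambda>0$ with the following property. Take a sequence from Lemma 8 with $\epsilon_m\ge Q^{-m}/4$ for $m\ge3$, and set $\epsilon_0=\epsilon_1=\epsilon_2=1$. Then*
$$\alpha(s^{m+1}+\mu P_m)\ge\eta_m\triangleq c_1\epsilon_mQ^{-m}$$
*for every $m\ge0$ and every $\mu\in\mathbb C$ with $\operatorname{Re}\mu\ge\Lambda$.*

*Proof.* Define the proper rational function
$$R_m(s)\triangleq\frac{s^{m+1}}{P_m(s)}-s=-\frac{\sum_{k=1}^ma_ks^{m+1-k}}{P_m(s)}.$$
We show that
$$P_m(s)\ne0\quad\text{and}\quad|R_m(s)|\le C_1\qquad\text{for }\operatorname{Re}s\ge-\eta_m,\tag{10}$$
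with an absolute constant $C_1$. The lemma then follows with $\Lambda=C_1+2$, since $s^{m+1}+\mu P_m=P_m\cdot(s+R_m+\mu)$.

For $m\le3$, the polynomials are $1$, $s+1$, $s^2+s+1$, and $s^3+s^2+s+r_3$ with $r_*/e\le r_3\le r_*$. For these, (10) holds by compactness if $c_1$ is small. We treat $m\ge4$ in four steps, taking $\omega\ge0$ by symmetry.

*Step 1: the majorant $P_m(\omega)$.* The ratio of consecutive terms $a_l\omega^{m-l}$ is $\rho_l/\omega\asymp Q^{-l}/\omega$. If $\omega\asymp Q^{-k}$, these terms have Gaussian decay away from $l=k$. Hence
$$\begin{aligned}P_m(\omega)&\asymp a_{k+2}\omega^{m-k-2}&&\text{if }\omega\asymp Q^{-k}\text{ and }k\le m-2,\\ P_m(\omega)&\asymp a_m&&\text{if }\omega^2\le y_{m-2}.\end{aligned}\tag{11}$$
Also, $(j+1)a_{m-j-1}\le C(j+1)Q^{m-j}a_{m-j}\le CQ^ma_{m-j}$. Comparing coefficients gives
$$P_m'(\omega)\le CQ^mP_m(\omega).\tag{12}$$

*Step 2: high frequencies.* For $\sqrt{y_{m-2}}\le\omega\le3$, Lemma 5 and (11) give $|P_m(i\omega)|\ge cP_m(\omega)$. For $\omega\ge3$, the same bound follows from the leading term, since $a_0=1$ and all $a_k\le1$.

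*Step 3: low frequencies.* Let $\omega^2\le y_{m-2}$, and let $d$ be the distance from $\omega$ to
$$Z=\{0,\sqrt{y_{m-1}},\sqrt{y_{m-2}}\}.$$
The mutual distances of these three points are $\asymp Q^{-m}$.

We have $E_m(0)=E_m(y_{m-2})=a_m$. By (6) and Lemma 8,
$$|E_m(y_{m-1})|=a_m\Big(\frac1{r_m}-1\Big)\frac{\delta_m}{F_{m-2}(y_{m-1})}\ge c\,\epsilon_ma_m.$$
Thus $|\operatorname{Re}P_m(i\,\cdot)|\ge c\epsilon_ma_m$ on $Z$. By (11) and (12),
$$|\operatorname{Re}P_m(i\omega)|\ge a_m(c\epsilon_m-CQ^md).$$

Next, for $0\le x\le y_{m-2}$, we have $K[F_{m-3}](x,y_{m-1})\le(x/y_{m-2})\Phi_{m-1}\le x/y_{m-2}$ and $F_{m-3}(x)\le C$. Applying (6) at order $m-1$ gives
$$|\operatorname{Im}P_m(i\omega)|\ge c\,a_{m-1}\,\omega\,\Big|1-\frac{\omega^2}{y_{m-1}}\Big|\Big(1-\frac{\omega^2}{y_{m-2}}\Big)\ge c\,a_mQ^md.$$
Use the real part when $Q^md$ is below a small multiple of $\epsilon_m$, and the imaginary part otherwise. In both cases, $|P_m(i\omega)|\ge c\epsilon_mP_m(\omega)$.

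*Step 4: moving off the axis.* Let $s=-\eta+i\omega$ with $0\le\eta\le\eta_m$. Positivity of the coefficients and (12) give
$$|P_m(s)-P_m(i\omega)|\le P_m(\omega+\eta)-P_m(\omega)\le(e^{Cc_1\epsilon_m}-1)P_m(\omega).$$
For small $c_1$, Steps 2 and 3 therefore yield
$$|P_m(s)|\ge\begin{cases}cP_m(|s|),&\omega^2\ge y_{m-2},\\ c\epsilon_mP_m(|s|),&\omega^2\le y_{m-2}.\end{cases}$$
Since $P_m$ is Hurwitz, it has no zero with $\operatorname{Re}s\ge-\eta_m$.

The numerator of $R_m$ has modulus at most $\min\{|s|,C\}\,P_m(|s|)$, because $\rho_k\le C$. In the second case above, $|s|\le CQ^{-m}\le C\epsilon_m$. Hence $|R_m|\le C$ on the line $\operatorname{Re}s=-\eta_m$. The maximum principle gives (10). ∎

We can now solve Problem 1.

**Theorem 3.** *There are absolute constants $c_0,C_0>0$ such that the following statements hold for every $N\in\{2,3,\ldots\}\cup\{\infty\}$.*

*(i) On every network satisfying Assumption 1, all admissible gains satisfy*
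$$\sum_{q=2}^NQ^q\alpha_q\le C_0\sqrt{\kappa_1\lambda_1}.\tag{13}$$

*(ii) Let $\kappa_1>0$, $\underline\lambda>0$, and $\beta_q\ge0$ satisfy*
$$\sum_{q=2}^NQ^q\beta_q\le c_0\sqrt{\kappa_1\underline\lambda}.\tag{14}$$
*Then the remaining gains can be chosen from these data alone, with $\kappa_0\asymp\sqrt{\kappa_1/\underline\lambda}$, so that the following holds. On every network satisfying Assumption 1 and $\lambda_1\ge\underline\lambda$, the gains are admissible and $\alpha_q\ge\beta_q$ for all orders $2\le q\le N$.*

*Proof.* *(i)* The sequence $a_0=1$, $a_k=\lambda_1\kappa_{k-1}$ is nested stable, with $y_2=\kappa_1\lambda_1$ and $\alpha_q\le\alpha(P_q)$. The two zeros of $P_2$ have product $y_2$, so $\alpha_2\le\sqrt{y_2}$.

Put $\Delta_q=\sum_{k=3}^q\delta_k$. For $q\ge3$, Lemma 9 and Theorem 2 give
$$Q^q\alpha_q\le C\sqrt{y_2}\,\delta_qe^{-c\Delta_{q-1}}\le C\sqrt{y_2}\int_{\Delta_{q-1}}^{\Delta_q}e^{-cz}\,\mathrm dz,$$
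where the last step uses $\delta_q\le1$. Summing over $q$ proves (13).

*(ii)* Take $c_1$ and $\Lambda$ from Lemma 10, and set
$$c_0=\frac{c_1}{2\sqrt\Lambda},\qquad\nu=\sqrt{\kappa_1\underline\lambda/\Lambda}.$$
Put $\beta_q=0$ for $q>N$, and choose
$$\epsilon_m=\frac{Q^{-m}}4+\frac{Q^{m+1}\beta_{m+1}}{c_1\nu}\qquad(m\ge3).$$
The first terms sum to less than $1/2$. By (14), the second terms sum to at most $1/2$. Let $(a_l)$ be the corresponding sequence from Lemma 8, and define
$$\kappa_l=\Lambda\nu^{l+1}a_l/\underline\lambda.$$
This reproduces the prescribed $\kappa_1$ and gives $\kappa_0=\sqrt{\Lambda\kappa_1/\underline\lambda}$.

For each network eigenvalue $\lambda$,
$$p_{q,\lambda}(\nu s)=\nu^q\big(s^q+\mu P_{q-1}(s)\big),\qquad\mu=\Lambda\lambda/\underline\lambda,$$
and $\operatorname{Re}\mu\ge\Lambda$. Lemma 10 gives $\alpha_q\ge c_1\nu\epsilon_{q-1}Q^{-q}>0$. For $q\ge4$, this bound is at least $\beta_q$ by the choice of $\epsilon_{q-1}$. For $q=2,3$, it is at least $\beta_q$ by (14), since $\epsilon_{q-1}=1$. ∎

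**Corollary 2.** *Fix $\kappa_1$ and a network satisfying Assumption 1.*

*(i) For finite $N$, with suprema taken over admissible gains,*
$$\sup\alpha_N\asymp\sup\min_{1\le q\le N}\alpha_q\asymp\sqrt{\kappa_1\lambda_1}\,Q^{-N}.$$

*(ii) For $N=\infty$ and a given nonnegative sequence $(b_q)$, there exist admissible gains and $\theta>0$ with $\alpha_q\ge\theta b_qQ^{-q}$ for all $q\ge2$ if and only if $\sum b_q<\infty$.*

*Proof.* The upper bound in (i) and necessity in (ii) follow from (13). For the lower bound in (i), apply Theorem 3(ii) with $\underline\lambda=\lambda_1$ and the constant profile $\beta_q=c\sqrt{\kappa_1\lambda_1}\,Q^{-N}$. The same gains give $\alpha_1=\kappa_0\lambda_1\asymp\sqrt{\kappa_1\lambda_1}$. For sufficiency in (ii), take $\beta_q=\theta b_qQ^{-q}$ with $\theta$ small. ∎

**Remark 2.** Inequality (13) has the form of Kraft's inequality in coding. All orders draw on one budget, and a unit of speed at order $q$ costs $Q^q$. Without a maximum order, rates proportional to $Q^{-q}/q^2$ can be guaranteed, but rates proportional to $Q^{-q}/q$ cannot. The base $Q$ and the summability condition are exact. We have not optimized $c_0$ and $C_0$.

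**Remark 3.** The design in [1] requires $\kappa_1<\lambda_1\kappa_0^2/4$ and $\kappa_{l+1}<\kappa_l^2/(4\kappa_{l-1})$. Summing the reciprocals of the zeros of $p_{q,\lambda_1}$ gives $\alpha_q\le q\kappa_{q-1}/\kappa_{q-2}$ for $q\ge2$. That design therefore has
$$\alpha_q\le8q\,4^{-q}\sqrt{\kappa_1\lambda_1}.$$
At large maximum order, the gains of Theorem 3 are faster by a factor of at least $c(4/Q)^N/N$, where $4/Q>2.9$.

**Remark 4.** The exponential loss is caused by nesting. For a single order $q\ge2$, choose $\lambda_1\kappa_l=\binom q{l+1}b^{l+1}$ with $b>0$. Every zero of $p_{q,\lambda}$ then satisfies $(s+b)^q=(1-\lambda_1/\lambda)s^q$. Since $\operatorname{Re}\lambda\ge\lambda_1$, we have $|1-\lambda_1/\lambda|<1$. Thus $|s+b|<|s|$, or equivalently $\operatorname{Re}s<-b/2$. Retuning therefore achieves $\alpha_q\ge\sqrt{\kappa_1\lambda_1/2}\,/q$.

## VII. Numerical Example

We illustrate Theorem 1 for one mode, with $a_0=a_1=y_2=1$ and $r_q\equiv1/2$. Since $1/2<r_*$, all orders are stable. The recursion $a_q=y_qE_{q-2}(y_q)$ gives the following exact values.

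| $q$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| $y_q$ | $1$ | $1/2$ | $1/4$ | $1/8$ | $1/16$ |
| $a_q=\lambda\kappa_{q-1}$ | $1$ | $1/2$ | $3/16$ | $3/64$ | $33/4096$ |

As a direct check, the zeros of $E_5$ are $1/8$ and $3/8$. At these points, $E_6$ equals $-7/4096$ and $105/4096$, which confirms interlacing at order six.

For the same value $\kappa_1\lambda=1$, the conditions in [1] force $a_6<16^{-6}\approx6\times10^{-8}$, whereas here $a_6\approx8\times10^{-3}$. This sequence also lies outside the Lipatov–Sokolov region $a_ka_{k+1}>2.147\ldots\,a_{k-1}a_{k+2}$, since $a_1a_2=2a_0a_3$.

## VIII. Conclusion

We determined the speed that is lost when distributed integral gains must remain unchanged as the order grows. For one real mode, all nested stabilizing gains are described by a convex set of logarithmic crossover frequencies. Averaging the constraints identifies the exact factor $Q\approx1.3765$ lost per integrator. For fixed networks of single integrators, one weighted sum characterizes the attainable rates up to an absolute factor, and a lower bound on $\lambda_1$ suffices for the design.

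These results concern the fixed-order subsystems and apply whichever rule triggers an order increase. They do not address switching transients. It remains open to find the corresponding constant when every order must meet a prescribed damping ratio.

## References

[1] F. Chen, "Order-adaptive distributed integral control," arXiv:2609.00688, 2026.

[2] B. A. Francis and W. M. Wonham, "The internal model principle of control theory," *Automatica*, vol. 12, 1976.

[3] M. Andreasson, D. V. Dimarogonas, H. Sandberg, and K. H. Johansson, "Distributed control of networked dynamical systems: Static feedback, integral action and consensus," *IEEE Trans. Autom. Control*, vol. 59, 2014.

[4] L. Cheng, Y. Wang, W. Ren, Z.-G. Hou, and M. Tan, "Containment control of multiagent systems with dynamic leaders based on a $PI^n$-type approach," *IEEE Trans. Cybern.*, vol. 46, 2016.

[5] J. I. Hutchinson, "On a remarkable class of entire functions," *Trans. Amer. Math. Soc.*, vol. 25, 1923.

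[6] D. C. Kurtz, "A sufficient condition for all the roots of a polynomial to be real," *Amer. Math. Monthly*, vol. 99, 1992.

[7] A. V. Lipatov and N. I. Sokolov, "Some sufficient conditions for stability and instability of continuous linear stationary systems," *Autom. Remote Control*, vol. 39, 1979.

[8] O. M. Katkova and A. M. Vishnyakova, "A sufficient condition for a polynomial to be stable," *J. Math. Anal. Appl.*, vol. 347, 2008.

[9] L. Weisner, "Power series the roots of whose partial sums lie in a sector," *Bull. Amer. Math. Soc.*, vol. 47, 1941.

[10] T. Ganelius, "The zeros of the partial sums of power series," *Duke Math. J.*, vol. 30, 1963.

[11] V. P. Kostov and B. Shapiro, "Hardy–Petrovitch–Hutchinson's problem and partial theta function," *Duke Math. J.*, vol. 162, pp. 825–861, 2013.

[12] O. M. Katkova, T. Lobova, and A. M. Vishnyakova, "On power series having sections with only real zeros," *Comput. Methods Funct. Theory*, vol. 3, 2003.

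[13] O. M. Katkova and A. M. Vishnyakova, "On the stability of Taylor sections of a function $\sum_{k=0}^\infty z^k/a^{k^2}$, $a>1$," *Comput. Methods Funct. Theory*, vol. 9, 2009.

[14] A. D. Sokal, "The leading root of the partial theta function," *Adv. Math.*, vol. 229, 2012.

[15] F. R. Gantmacher, *The Theory of Matrices*, vol. 2. New York: Chelsea, 1959.

[16] A. Berman and R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*. Philadelphia: SIAM, 1994.
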